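\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exact minimax inference for packet transit from flow summaries,\\ and the benefit of thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routers commonly sample packets with a small probability $q$ and then keep only a packet count and a duration for each flow. We determine how much traffic must be observed to recover the distribution of the gaps between packets from these NetFlow records, with no assumption on that distribution.

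The answer depends on the traffic through one number: the expected number $\tau$ of flows whose sample consists of exactly two adjacent packets. For every flow size law and every $q\le1/2$, the minimax error on the lower $70\%$ of the gap distribution has order $\tau^{-1/2}$, with absolute constants. For long, heavily thinned flows, the minimax error on the whole distribution is $(1+o(1))\sqrt{\log\tau/\tau}$, and it is attained without knowing the flow size law. It follows that thinning can make flow summaries exponentially more informative. With flows of $m$ packets, accuracy $\eps$ requires at least $\frac12(4\eps)^{1-m}$ flows if no packet is discarded, but only about $\frac12\mathrm e^2m\,\eps^{-2}\log(1/\eps)$ flows at the optimal rate $q\sim2/m$.
\end{abstract}

\section{Introduction}

Network measurements are usually reduced twice. \emph{Packet thinning} retains each packet with a known probability $q$. \emph{Flow aggregation} then replaces the retained packets of each flow by a short record, or NetFlow, containing their number and the time from the first to the last. Traffic models, however, are stated in terms of the distribution $G$ of the gaps between consecutive packets, and both reductions hide these gaps.

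\citet{Rahman20} derived the likelihood of a thinned NetFlow, for a parametric $G$ and a given flow size law. They asked how many records are needed to reach a prescribed accuracy, and when aggregation is harmless. Their answer to the first question involves a Fisher information which must be computed numerically for each model. Their answer to the second is that nothing is lost in a natural exponential family when $q=1$. Their data also show why a model-free answer is desirable, since the customary Gamma model fitted the observed gaps poorly.

In this article we answer both questions with $G$ unrestricted. Let $N$ be the size of a flow and $n$ the expected number of flows, and put
\begin{equation}\label{eq:tau}
 \pi=q^2\,\E\big[(N-1)(1-q)^{N-2}\big],\qquad \tau=n\pi .
\end{equation}
Thus $\tau$ is the expected number of records whose duration is a single original gap. These records cannot be recognised in the data and may form a vanishing fraction of it. We show that $\tau$ is nevertheless the effective sample size.

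We make three main contributions. We first prove that the bulk of $G$ has minimax error of order $\tau^{-1/2}$, uniformly over all flow size laws and all $q\le1/2$. We then find the minimax Kolmogorov risk for long flows, including its constant, and construct an estimator which attains it using only $q$ and the records with at most two packets. Finally, we optimise over $q$. For long flows the best choice retains two packets per flow on average, and retaining every packet is exponentially worse. We also show that, if $\E N<\infty$ and $q$ is small, keeping every sampled timestamp improves the minimax error in the bulk by at most a constant factor.

Section~\ref{sec:related} reviews earlier work and fixes the model. Section~\ref{sec:estimator} defines the estimators, and Section~\ref{sec:attributes} establishes their optimality. Section~\ref{sec:optimal} treats the choice of $q$, and Section~\ref{sec:examples} gives two examples. A Discussion follows, and the proofs are in the Appendix.

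\section{Related work}\label{sec:related}

\subsection{Existing methods for sampled traffic}

Most work on sampled traffic concerns flow sizes \citep{Duffield05,Hohn06}, for which Fisher information has been used to compare sampling schemes \citep{Ribeiro06,Tune11}. The closest work on gaps, besides \citet{Rahman20}, is that of \citet{Antunes11}. They expressed sampled gaps and durations as random sums, estimated $G$ by series reversion, and proved asymptotic normality for fixed $q$ under conditions on the flow size law. Formula \eqref{eq:pik} below is equivalent to their (3.4), with two sampled packets, and (3.15). Neither article gives minimax bounds or an optimal sampling rate, and both report that inference becomes harder as $q$ decreases.

\subsection{The Bartlett--Lewis traffic model}

We use the model of \citet{Hohn03}, as do \citet{Rahman20}. Independent flows arrive as a stationary Poisson process. A flow has $N\ge1$ packets, where $N$ has mass function $p$. Its gaps are independent of $N$ and of each other, with common law $G$ on $(0,\infty)$. We write $r=1-q$.

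Let $K$ be the number of sampled packets in a flow. Let $L$ be the number of original gaps between the first and last of them, and $D$ the sum of these gaps. The record is $(K,D)$, and it exists when $K\ge1$. By the displacement theorem, the start times of the records form a stationary Poisson process with independent marks $(K,D)$. Hence they add nothing to the marks, and we may take the data to be the records of a $\mathrm{Poisson}(n)$ number of flows. Counting the positions of the first sampled packet gives, for $k\ge1$ and $q<1$,
\begin{equation}\label{eq:pik}
 \pi_k:=\Pr(K=2,L=k)=q^2\,\E\big[(N-k)_+r^{N-2}\big],\qquad
 \Pr(K\ge2,L=k)=\pi_kr^{1-k}.
\end{equation}
In particular $\pi_1=\pi$.

For a measure $\mu$ on $[0,\infty)$ we write $\mu(x)=\mu([0,x])$ and $\|\mu\|=\sup_x|\mu(x)|$. Products and powers of measures are always convolutions, and $\delta$ is the unit mass at zero. The letters $c$ and $C$ denote positive absolute constants which may change between appearances.

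\subsection{Decompounding and minimax risk}

Recovering a distribution from random sums is called decompounding. \citet{Buchmann03} and \citet{Bogsted10} proved limit theorems for plug-in estimators, and \citet{Belomestny24} obtained minimax rates for densities. In these works the law of the number of terms is fixed and known. A choice of $q$ requires bounds which are uniform in that law, together with lower bounds which account for all records jointly.

For $0<a\le1$, define
\[
 R_a=\inf_{\wh G}\,\sup_G\,\E\sup_x\big|\min\{\wh G(x),a\}-\min\{G(x),a\}\big| .
\]
The supremum is over all laws on $(0,\infty)$. The estimators may use all records and may know $n$, $p$ and $q$. Thus $R_a$ measures the error up to the $a$-quantile, and $R_1$ is the minimax Kolmogorov risk. Exact minimax constants for the supremum norm go back to \citet{Korostelev93}, whose device of many two-point alternatives we use.

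\section{A new estimator}\label{sec:estimator}

\subsection{The two-packet records}

Throughout Sections~\ref{sec:estimator} and \ref{sec:attributes} we assume $0<q\le1/2$. Let $Z$ be the counting measure of the durations of the records with $K=2$. It is a Poisson process with mean $\tau\Phi(G)$, where
\[
 \Phi(u)=\sum_{k\ge1}(\pi_k/\pi)\,u^k .
\]
When $p$ is unknown, we normalise $Z$ by the statistic
\[
 s=\frac qr\,\#\{\text{records with }K=1\}.
\]
It is independent of $Z$ and has mean $\sigma=n\pi_0$, where $\pi_0=q^2\E[Nr^{N-2}]$. Put
\[
 w_k=\frac{\pi_k}{\pi_0},\qquad W=\sum_{k\ge0}w_kG^k,\qquad b=\frac{\E[r^N]}{\E[Nr^N]} .
\]
Then $\E Z=\sigma(W-\delta)$ and $\tau=(1-b)\sigma$. The number $1/b$ is the mean size of a flow which escapes sampling, so $b\le1/m$ if every flow has at least $m$ packets. Since $w_{k-1}-w_k=\E[r^N;N\ge k]/\E[Nr^N]$, we have
\begin{equation}\label{eq:adm}
 w_0=1,\qquad w_k\ge0,\qquad 0\le w_{k-1}-w_k\le b .
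\end{equation}
For small $b$, the measure $W$ is therefore close, over a long range, to the renewal measure $V=\sum_{k\ge0}G^k$, which determines $G$ through $(\delta-G)V=\delta$.

\subsection{The pair estimators}

The first estimator is for known $n$ and $p$. Let $x_a(G)=\inf\{x:G(x)\ge a\}$.

\begin{definition}[Bulk estimator]\label{def:bulk}
For $a<1$, let $\wh G_a$ be a law which minimises, to within $\tau^{-1/2}$,
\[
 \varrho(G')=\sup_{x\le x_a(G')}\big|\Phi(G')(x)-Z(x)/\tau\big| .
\]
\end{definition}

The other two estimators use only $s$ and $Z$. We write $\eps_t=\sqrt{\log t/t}$.

\begin{definition}[Pilot estimator]\label{def:pilot}
Put $\wh W=\delta+Z/s$, $\wh T=\inf\{x:\wh W(x)\ge s\}$ and $\psi(v)=\eps_s+\sqrt v+v$. Consider the triples $(\wt b,\wt w,\wt G)$ which satisfy \eqref{eq:adm} and for which $\wt W=\sum_k\wt w_k\wt G^k$ obeys
\[
 |\wt W(I)-\wh W(I)|\le C_0\,\eps_s\,\psi(\wh W(I))
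 \quad\text{for all bounded intervals }I\subset[0,\wh T].
\]
Here $C_0$ is a sufficiently large absolute constant. Choose a triple whose $\wt b$ is within $1/s$ of the infimum, and return $\wt G$.
\end{definition}

We refine the pilot by one Newton step for the equation $(\delta-G)V=\delta$, followed by a median filter. Let $\wt V$ be the renewal measure of $\wt G$. The \emph{grid of mesh $h$} is defined by $x_0=0$ and $x_{j+1}=\inf\{x>x_j:\wt V((x_j,x])\ge h\}$. Its \emph{cells} are the intervals $[x_j,x_{j+1})$.

\begin{definition}[Refined estimator]\label{def:refined}
Let $h=1/\log s$ and $M=\lceil\log^2s\rceil$. Assign each point of $Z$ independently to $Z_1$ with probability $h$, and otherwise to $Z_2$. Compute the pilot $\wt G$ with $(hs,Z_1)$ in place of $(s,Z)$, and put
\[
 \check G=\wt G+(\delta-\wt G)^2\Big(\delta+\frac{Z_2}{(1-h)s}\Big)-(\delta-\wt G),
 \qquad T=\inf\{x:\wt V(x)\ge\sqrt s\}.
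\]
Let $(x_j)$ be the grid of mesh $h$, and call its union with the grid of mesh $1/s$ the fine grid. Let $\Lambda_j^-$ be the mean of $\check G$ over $x_{j-M+1},\dots,x_j$, or $0$ if $j<M-1$. Let $\Lambda_j^+$ be its mean over $x_{j+1},\dots,x_{j+M}$, or $1$ if $x_{j+M}>T$. For $x<T$ in $[x_j,x_{j+1})$, let $x'$ be the last fine grid point in $[0,x]$, and set
\[
 \wh G(x)=\operatorname{median}\{\Lambda_j^-,\ \check G(x'),\ \Lambda_j^+\},
\]
truncated to $[0,1]$. Set $\wh G(x)=1$ for $x\ge T$.
\end{definition}

If $s$ is too small for these formulas, or no triple is feasible, we return an arbitrary law. All constraints are Borel, so the choices can be made universally measurable.

\section{Attributes of the estimator}\label{sec:attributes}

\subsection{Rate of convergence}

Our first theorem identifies the effective sample size without any condition on the traffic.

\begin{theorem}\label{thm:bulk}
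Let $0<a<1/\sqrt2$. There are constants $c_a,C_a>0$, depending only on $a$, such that for every $n$, every $p$ and every $q\le1/2$,
\[
 c_a\min\{1,\tau^{-1/2}\}\le R_a\le C_a\min\{1,\tau^{-1/2}\}.
\]
The upper bound is attained by $\wh G_a$. If $p$ is a mixture of geometric laws, such as a Zeta law, the same holds for every $a<1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:bulk}.
\end{proof}

The lower bound allows all records to be used. So records with three or more packets, however numerous, improve the worst-case error by at most a constant factor. For long flows we can recover all of $G$ without knowing $p$.

\begin{theorem}\label{thm:pilot}
For every $n$, $p$ and $q\le1/2$ with $\tau\ge2$, the pilot estimator satisfies
\[
 \sup_G\E\|\wt G-G\|\le C\Big(\sqrt{\log\tau/\tau}+b\Big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:pilot}.
\end{proof}

\subsection{Efficiency}

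The logarithm in Theorem~\ref{thm:pilot} does not appear when gaps are observed directly. Our main theorem shows that it is necessary here, and gives the exact constant.

\begin{theorem}\label{thm:exact}
Let $n$, $p$ and $q$ vary in any way such that $\tau\to\infty$ and $(b+q)\tau^{3/2}\to0$. Then
\[
 R_1=(1+o(1))\sqrt{\frac{\log\tau}{\tau}},
\]
and the refined estimator $\wh G$ attains this risk.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:exact}.
\end{proof}

The constant has a simple origin. Inverting the renewal equation leaves variance at most about $2/\tau$ at each point. Since $1-G(x)\le1/V(x)$, there are only about $\tau^{1/4}$ separate places at which $G$ can rise by as much as the noise. Elsewhere the median filter removes the noise. The largest of $\tau^{1/4}$ such errors is about $\sqrt{2\cdot(2/\tau)\cdot\log\tau^{1/4}}=\eps_\tau$.

We next bound the cost of aggregation. Let $R_a^{\mathrm{tr}}$ be the minimax risk when the sampled trace is observed, that is, all times between consecutive sampled packets of each flow.

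\begin{proposition}\label{prop:trace}
For $0<a\le1$ we have $R_a^{\mathrm{tr}}\ge c_a\min\{1,(nq^2\E[N-1])^{-1/2}\}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:bulk}.
\end{proof}

If $1<\E N<\infty$, then $\pi\sim q^2\E[N-1]$ as $q\to0$. In the setting of Theorem~\ref{thm:bulk}, the ratio $R_a/R_a^{\mathrm{tr}}$ is therefore bounded by a constant depending only on $a$, for all $n$, once $q$ is small enough.

\section{Optimal thinning}\label{sec:optimal}

Suppose now that every flow has $m\ge3$ packets, so that $b=1/m$ and $\pi=(m-1)q^2r^{m-2}$. For $0<q\le1$, let $n^*(\eps,q)=\inf\{n:R_1\le\eps\}$ be the volume of traffic needed for accuracy $\eps$. We first show that keeping most packets is very costly.

\begin{proposition}\label{prop:light}
For $\eps\le1/8$ we have $n^*(\eps,1)\ge\frac12(4\eps)^{1-m}$, and $n^*(\eps,q)\ge2^{m-2}/m^2$ for all $q\ge1/2$. Even if $G$ is known to be supported in $[1,2]$, accuracy $\eps\le c$ at $q=1$ requires $n\ge c\min\{(m-1)^{c/\eps^2},4^m\}$.
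\end{proposition}

\begin{proof}
See Appendix~\ref{proof:light}.
\end{proof}

\begin{theorem}\label{thm:design}
Let $\eps\to0$ and $m\eps^4\to\infty$. Then
\[
 \inf_{0<q\le1}n^*(\eps,q)\sim\frac{\mathrm e^2}{2}\,\frac{m\log(1/\eps)}{\eps^2},
\]
and a sequence of sampling rates attains this asymptotic value if and only if $mq\to2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:design}.
\end{proof}

The gain from thinning does not conflict with the data processing inequality. Thinning takes place before aggregation, so a thinned record cannot be simulated from the unthinned one.

For a general law of long flows, Theorem~\ref{thm:exact} tells us to maximise $\pi$, which is asymptotic to $q\Pr(K=1)$. Direct differentiation gives
\[
 \frac{\mathrm d}{\mathrm dq}\big\{q\Pr(K=1)\big\}=2\big\{\Pr(K=1)-\Pr(K=2)\big\}.
\]
At an interior maximum of this quantity, one-packet and two-packet records are equally frequent. An operator can check this condition without knowing $p$.

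\section{Examples}\label{sec:examples}

\begin{example}[A synthetic network]
\citet{Rahman20} simulate flows of sizes $11$, $101$ and $1001$, with probabilities $6/11$, $3/11$ and $2/11$. At $q=10^{-3}$, $10^{-2}$, $10^{-1}$, $2/11$ and $1$, formula \eqref{eq:tau} gives $\pi\approx0.0001$, $0.0015$, $0.021$, $0.030$ and $0$. Their Gamma estimates are best at $q=1$. This is consistent with our results, because a Gamma law is determined by its mean and variance, which long sums retain. Without the parametric assumption, $q=1$ has the smallest effective sample size.
\end{example}

\begin{example}[A backbone trace]
The same authors thin a trace of over 36 million packets at $q=0.001$. They report $36\,189$ sampled packets and $4\,553$ records with $K\ge2$, which contain $19\,511$ sampled gaps. This leaves $12\,125$ one-packet records, so $s\approx12$. Since $\tau\le\E s$, the thinned summaries are worth, in the worst case over $G$, on the order of a dozen directly observed gaps.
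\end{example}

\section{Discussion}

We have shown that the worst-case value of thinned flow summaries is governed by the expected number of adjacent pairs which are sampled alone. This gives the volume of traffic needed for a given accuracy, a bound on the cost of aggregation, and the best sampling rate for long flows.

Some limitations remain. For an arbitrary flow size law, Theorem~\ref{thm:bulk} stops at the $1/\sqrt2$-quantile. The exact constant is proved only when $(b+q)\tau^{3/2}\to0$. In the wider range $2\le\tau\le b^{-2}$, Theorems~\ref{thm:bulk} and \ref{thm:pilot} determine $R_1$ up to a factor of order $\sqrt{\log\tau}$. We have not studied the computation of the estimators or their numerical performance. Finally, like the likelihood of \citet{Rahman20}, our results assume that all flows share one gap distribution.

\appendix
\section{Proofs}

\subsection{Preliminaries}

The renewal measure of any law $G$ on $(0,\infty)$ satisfies
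\begin{equation}\label{eq:V}
 V(\{x\})\le1,\qquad V([y,y+t])\le V(t),\qquad 1-G(x)\le1/V(x),\qquad GV\le V .
\end{equation}
These follow in turn from the positivity of the gaps, the strong Markov property, the bound $G^k(x)\le(G(x))^k$, and $GV=V-\delta$.

If $(b,w)$ satisfies \eqref{eq:adm}, put $Q=\sum_{k\ge1}(w_{k-1}-w_k)G^k$. Then
\begin{equation}\label{eq:Q}
 (\delta-G)W=\delta-Q,\qquad W\le V,\qquad Q\le bV,\qquad 0\le\big((\delta-G)Q\big)(x)\le b .
\end{equation}
The last bound holds because the numbers $G^k(x)-G^{k+1}(x)$ are non-negative and sum to at most one.

We also use Bernstein's inequality. If $Y$ is a Poisson process with finite mean measure $\mu$, $|f|\le B$ and $\int f^2\,\mathrm d\mu\le v$, then
\[
 \Pr\Big(\Big|\int f\,\mathrm d(Y-\mu)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).
\]

Our lower bounds exploit the fact that one very long gap hides the other terms of a sum. Take a finite family $(F_\theta)$ of finitely supported measures on $(0,\infty)$, with a common mass less than one. Complete each to a law $G_\theta$ by spreading the remaining mass uniformly over $[H,2H]$. Call a gap \emph{long} if it comes from this uniform part. Call a record with $K\ge2$ \emph{clean} if it spans no long gap.

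\begin{lemma}\label{lem:mask}
The data can be simulated from the clean records alone, without knowing $\theta$, with a total variation error which tends to zero as $H\to\infty$. Likewise, the sampled trace can be simulated from the flow sizes, the positions of the sampled packets and long gaps, and those sampled gaps which contain no long gap.
\end{lemma}

\begin{proof}
Condition on the flow sizes, the positions of the sampled packets and long gaps, and the values of all other gaps. From each observed sum which contains a long gap, delete the terms which are not long. This shifts a uniform variable on $[H,2H]$ by an amount independent of $H$, so it changes the conditional law by $o(1)$ in total variation. There are finitely many sums, and they involve disjoint sets of gaps. By dominated convergence the law of the data changes by $o(1)$.

The modified sums do not involve $\theta$, which proves the second claim. For the first, the modified records and the one-packet records form a Poisson process which is independent of the clean records and whose law is free of $\theta$.
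\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk} and Proposition~\ref{prop:trace}}\label{proof:bulk}

\emph{Lower bounds.} Let $\lambda=a/4$ and $0<t\le1/4$. Let $F_\pm$ put mass $\lambda(\frac12\pm t)$ at $1$ and $\lambda(\frac12\mp t)$ at $2$. For $H>2$ the values $G_\pm(1)$ are below $a$ and differ by $2\lambda t$.

Apply Lemma~\ref{lem:mask}, and reveal in addition every original gap within the clean records. The number of these gaps has the same law under both hypotheses. By \eqref{eq:pik} its mean is
\[
 n\sum_{k\ge1}k\lambda^k\pi_kr^{1-k}\le\tau\sum_{k\ge1}k\,4^{-k}2^{k-1}=\tau .
\]
Each gap contributes at most $Ct^2$ to the Kullback--Leibler divergence, so the total is at most $C\tau t^2$. With $t=c\min\{1,\tau^{-1/2}\}$, Le Cam's two-point bound \citep[Theorem~2.2]{Tsybakov09} gives the lower bound in Theorem~\ref{thm:bulk}, for every $a\le1$.

In the trace, the expected number of sampled gaps made of $k$ original gaps is $nq^2r^{k-1}\E(N-k)_+$. The expected number of revealed gaps is therefore at most $nq^2\E[N-1]\sum_kk\lambda^k\le nq^2\E[N-1]$. The same argument proves Proposition~\ref{prop:trace}.

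\emph{Upper bound.} We may assume $\tau\ge1$. By \eqref{eq:pik}, the sequence $(\pi_{k+1}/\pi)_{k\ge0}$ is a mixture of the sequences $(1-k/j)_+$, $j\ge1$. These are the Fourier coefficients of the Fej\'er kernels. Hence $\pi_{k+1}/\pi=\int\zeta^k\,\nu(\mathrm d\zeta)$ for a probability measure $\nu$ on the unit circle, and
\[
 \Psi(u,v):=\frac{\Phi(u)-\Phi(v)}{u-v}=\int\frac{\nu(\mathrm d\zeta)}{(1-\zeta u)(1-\zeta v)} .
\]
Fix $a'\in(a,1/\sqrt2)$ and let $|u|,|v|\le a'$. The integrand has modulus at least $1/4$, and argument at most $2\arcsin a'$ in absolute value. Thus $|\Psi|\ge(1-2a'^2)/4$. The radius $1/\sqrt2$ is classical in the theory of univalent functions; compare \citet{MacGregor63}.

If $p$ is a mixture of geometric laws, summing the series in \eqref{eq:pik} gives the same representation with $\nu$ on $[0,1]$. For any $a'\in(a,1)$, the argument of the integrand then stays in an interval of length $2\arcsin a'$ as $\zeta$ varies. So $|\Psi|\ge\sqrt{1-a'^2}/4$. In both cases Cauchy's estimates show that $1/\Psi=\sum h_{ij}u^iv^j$ with $\sum|h_{ij}|a^{i+j}\le C_a$.

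Let $G'=\wh G_a$ and $x_*=\min\{x_a(G),x_a(G')\}$. Let $G_\circ$ and $G_\circ'$ be the restrictions of $G$ and $G'$ to $[0,x_*)$. They have mass at most $a$. Since $G-G'$ has no atom at zero,
\[
 \Phi(G)-\Phi(G')=(G-G')\,\Psi(G_\circ,G'_\circ)\quad\text{on }[0,x_*].
\]
Convolve with $(1/\Psi)(G_\circ,G_\circ')$, which has total variation at most $C_a$. This gives
\[
 \sup_{x\le x_*}|G(x)-G'(x)|\le C_a\{\varrho(G)+\varrho(G')\}\le C_a\{2\varrho(G)+\tau^{-1/2}\}.
\]
One of $G(x_*)$ and $G'(x_*)$ is at least $a$, so the same bound holds beyond $x_*$ after truncation at $a$. Finally, $\Phi(G)(x_a(G))\le1+\sum_{k\ge2}a^k\le1/(1-a)$. Doob's inequality for the martingale $Z(x)-\tau\Phi(G)(x)$ gives $\E\varrho(G)\le2\{(1-a)\tau\}^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:pilot}}\label{proof:pilot}

The loss is at most one, so we may assume that $b\le1/16$ and that $\tau$ exceeds a large absolute constant. Then $\sigma\asymp\tau$.

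\emph{Step 1: concentration.} By Bernstein's inequality, with probability at least $1-1/\sigma$,
\begin{equation}\label{eq:s}
 |s/\sigma-1|\le C\sqrt q\,\eps_\sigma .
\end{equation}
Condition on such an $s$, and write $e=\eps_s$. Let $T_0=\inf\{x:W(x)\ge4\sigma\}$, possibly infinite. By \eqref{eq:V}, $W([0,T_0])\le4\sigma+1$.

Split $[0,T_0]$ into $O(\sigma^2)$ single points and open intervals, where each open interval has $\E Z$-mass at most one. Every interval lies between two unions of consecutive pieces whose masses differ by at most two. Apply Bernstein's inequality to these $O(\sigma^4)$ unions. With probability at least $1-1/\sigma$, all intervals $I\subset[0,T_0]$ satisfy
\[
 |Z(I)-\E Z(I)|\le C\big(\sqrt{\sigma W(I)\log\sigma}+\log\sigma\big),
\]
and hence, by \eqref{eq:s}, $|\wh W(I)-W(I)|\le Ce\psi(W(I))$.

For small $e$, an inequality $|v-v'|\le Ce\psi(v)$ implies
\begin{equation}\label{eq:compare}
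 v\le2v'+O(e^2),\qquad v'\le2v+O(e^2),\qquad \psi(v)\asymp\psi(v').
\end{equation}
It follows that $\wh T\le T_0$, and that the true triple is feasible if $C_0$ is large enough. The selected triple therefore has $\wt b\le b':=b+1/s\le1/8$ and
\begin{equation}\label{eq:fit}
 |W(I)-\wt W(I)|\le Ce\,\psi(\wt W(I))\quad\text{for bounded intervals }I\subset[0,\wh T].
\end{equation}
Also $\wt W(\wh T)\ge s/3$ if $\wh T<\infty$.

\emph{Step 2: stability.} Write $A=\delta-G$, $\wt A=\delta-\wt G$, $\Delta=G-\wt G=\wt A-A$ and $\Gamma=\wt A(W-\wt W)$. We have
\[
 \Gamma(x)=\int(W-\wt W)\big((x-t,x]\big)\,\wt G(\mathrm dt),\qquad
 \int\wt W\big((x-t,x]\big)\,\wt G(\mathrm dt)=1-\wt Q(x)\le1 .
\]
Since $\psi$ is increasing and concave, \eqref{eq:fit} and Jensen's inequality give
\begin{equation}\label{eq:Gamma}
 |\Gamma(x)|\le Ce\quad\text{for }x\le\wh T .
\end{equation}
By \eqref{eq:Q}, $A\Gamma=\wt A(\delta-Q)-A(\delta-\wt Q)$. This rearranges to
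\[
 \Delta=A\Gamma+\Delta(Q+\wt Q)+AQ-\wt A\wt Q .
\]
Let $x_*$ be the smaller of $\wh T$ and $\inf\{x:Q(x)+\wt Q(x)\ge1/2\}$. The atoms of $Q+\wt Q$ have mass at most $2b'$, so $Q(x)+\wt Q(x)\le3/4$ on $[0,x_*]$. Taking suprema in the last display and using \eqref{eq:Q}, we get
\[
 \sup_{x\le x_*}|\Delta(x)|\le4(Ce+b').
\]

If $x_*<\infty$, then $Q(x_*)\ge1/4$, or $\wt Q(x_*)\ge1/4$, or $\wt W(x_*)\ge s/3$. By \eqref{eq:V} and \eqref{eq:Q}, one of $1-G(x_*)$ and $1-\wt G(x_*)$ is then at most $4b'$. Both are thus $O(e+b')$, and so is $|\Delta(x)|$ for $x>x_*$. We conclude that $\|\Delta\|\le C(e+b)$ outside an event of probability $2/\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{proof:exact}

\subsubsection*{The upper bound}

All estimates below are uniform in $G$. Since the loss is at most one, we may discard events of probability $O(\log\tau/\tau)$.

\emph{Step 1: the pilot.} Condition on $s$ satisfying \eqref{eq:s}. As $q\to0$, we have $\sigma/s=1+o(\eps_\tau)$. The processes $Z_1$ and $Z_2$ are independent, and Appendix~\ref{proof:pilot} applies to $(h\sigma,hs,Z_1)$. Condition also on $Z_1$ in the good event there. With
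\[
 e=\eps_{hs}=O(\tau^{-1/2}\log\tau),
\]
we have \eqref{eq:fit}, \eqref{eq:Gamma}, $\|\Delta\|=O(e)$ and $\wt b=O(\log\tau/\tau)$.

Since $\wt W(T)\le\wt V(T)\le\sqrt s+1<hs/3$, we have $T<\wh T$ and $\wt Q(T)=O(e)$. The identity $\wt W=\wt V(\delta-\wt Q)$ gives $\wt W(T)\ge\wt V(T)(1-\wt Q(T))$. So $W(T)\asymp\sqrt\tau$ by \eqref{eq:compare}, and $1-G(T)=O(\tau^{-1/2})$ by \eqref{eq:V}. The error on $[T,\infty)$ is therefore $o(\eps_\tau)$.

In the same way $W(x)\ge V(x)(1-Q(x))$, so that $Q(x)(1-Q(x))\le bW(x)=o(1/\tau)$ on $[0,T]$. The function $Q$ starts at zero and has jumps at most $b$. Hence $Q(T)=o(1/\tau)$.

Let $\kappa(t)=\wt A^2(t)$, with $\kappa(t)=0$ for $t<0$. If $X$ and $X'$ are independent with law $\wt G$, then for $t\ge0$
\[
 \kappa(t)=\Pr(X>t)-\Pr(X\le t<X+X'),\qquad
 |\kappa(t)|\le\Pr(X+X'>t)=\big((\delta+\wt G)\wt A\big)(t).
\]
As $\wt AW=\delta-\wt Q+\Gamma$, it follows from \eqref{eq:Gamma} that
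\begin{equation}\label{eq:two}
 \int|\kappa(x-y)|\,W(\mathrm dy)\le\big((\delta+\wt G)\wt AW\big)(x)\le2+O(e)\quad\text{for }x\le T .
\end{equation}

\emph{Step 2: the bias of $\check G$.} Expanding $\wt A^2W=\wt A(AW)+\Delta(\wt AW)$, we find that the conditional bias is
\[
 \E\check G-G=-\wt AQ-\Delta\wt Q+(\sigma/s-1)\wt A^2(W-\delta)+\Delta\Gamma .
\]
The first three terms are $o(\eps_\tau)$ on $[0,T]$, by Step 1. The last is $\int\Gamma(x-t)\,\Delta(\mathrm dt)$, which we split at $t_0=\inf\{t:\wt V(t)\ge\tau^{1/8}\}$.

By \eqref{eq:V}, the total variation of $\Delta$ on $(t_0,\infty)$ is at most $2\tau^{-1/8}+\|\Delta\|$. This range contributes $O(e\tau^{-1/8})$.

For the range $t\le t_0$, note that \eqref{eq:fit}, Jensen's inequality and $\wt G\wt V\le\wt V$ give $|\Gamma(I)|\le Ce\psi(\wt V(I))$ for intervals $I\subset[0,T]$. So, within $[0,T]$, the function $\Gamma(\cdot)$ varies by $O(e\tau^{-1/16})$ on each cell of the grid of mesh $\tau^{-1/8}$. The interval $[x-t_0,x]$ has $\wt V$-mass at most $\tau^{1/8}+1$, and so meets $O(\tau^{1/4})$ cells. Replace $\Gamma$ on each cell by its value at the left endpoint. This changes the integral by $O(e\tau^{-1/16})$, and each cell then contributes $O(e\|\Delta\|)$. Altogether
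\[
 \sup_{x\le T}|(\Delta\Gamma)(x)|=O\big(e\tau^{-1/16}+e^2\tau^{1/4}\big)=o(\eps_\tau).
\]

\emph{Step 3: the noise.} Put $\xi_f=\{(1-h)s\}^{-1}\int f\,\mathrm d(Z_2-\E Z_2)$. Then $\xi(x):=\check G(x)-\E\check G(x)$ equals $\xi_f$ with $f=\kappa(x-\cdot)$. If $|f|\le2$ and $\int f^2\,\mathrm dW\le v$, Bernstein's inequality gives
\begin{equation}\label{eq:tail}
 \Pr(|\xi_f|>t)\le2\exp\Big(-\frac{(1-o(1))\tau t^2}{2v+2t}\Big).
\end{equation}
We apply this to three kinds of variable, with all points in $[0,T]$.
\begin{enumerate}
\item[(i)] For $\xi(x)$ we may take $v=2+o(1)$, by \eqref{eq:two} and $|\kappa|\le1$.
\item[(ii)] For $\xi(x)-\xi(x_j)$ with $x\in(x_j,x_{j+1})$, we may take $v=o(1)$. Indeed, with $I=(x_j,x]$, \eqref{eq:fit} and \eqref{eq:compare} give
\[
 \int|f|\,\mathrm dW\le\big((\delta+\wt G)^2W\big)(I)\le8\wt V(I)+O(e^2)\le8h+O(e^2).
\]
\item[(iii)] For the mean of $\xi$ over $M$ consecutive points $x_i$, we may also take $v=o(1)$. By \eqref{eq:V}, $|\kappa(t)|\le2(1-\wt G(t/2))\le4/\wt V(t)$. If $x_i$ comes $l$ places after the first grid point in $[y,\infty)$, then $\wt V(x_i-y)\ge\wt V([y,x_i])\ge lh$. Hence $\sup|f|\le M^{-1}\{1+\sum_{l=1}^M4/(lh)\}=o(1)$, while $\int|f|\,\mathrm dW\le3$ by \eqref{eq:two}.
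\end{enumerate}
There are $O(\tau^{3/2})$ fine grid points in $[0,T]$. By \eqref{eq:tail} and a union bound, all variables in (ii) at these points, and all variables in (iii), are uniformly $o(\eps_\tau)$ with probability $1-O(1/\tau)$.

Moreover $G(x)-G(x')\le W((x',x])/w_1=O(e^2)$. Together with Step 2, this shows that
\[
 \check G(x')=G(x)+\xi(x_j)+o(\eps_\tau),\qquad
 \Lambda_j^-\le G(x)+o(\eps_\tau),\qquad
 \Lambda_j^+\ge G(x)-o(\eps_\tau)
\]
for $x<T$ in $[x_j,x_{j+1})$. Therefore $|\wh G(x)-G(x)|\le|\xi(x_j)|+o(\eps_\tau)$.

\emph{Step 4: the median filter.} Among the indices with $x_j<T$, call $j$ \emph{quiet} if
\[
 j\ge M-1,\qquad x_{j+M}\le T,\qquad G(x_{j+M})-G(x_{j-M+1})\le\tau^{-1/2},
\]
and \emph{active} otherwise. On a quiet cell both $\Lambda_j^\pm$ are within $o(\eps_\tau)$ of $G(x)$, and hence so is the median.

Let $j_1=\lceil\tau^{1/4}/h\rceil$. By \eqref{eq:V}, $1-G(x_{j_1})\le\tau^{-1/4}+\|\Delta\|\le2\tau^{-1/4}$. So the increments $G(x_{j+M})-G(x_{j-M+1})$, for $j\ge j_1+M$, sum to at most $4M\tau^{-1/4}$. The number of active indices is thus at most $j_1+2M+4M\tau^{1/4}=\tau^{1/4+o(1)}$.

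The active set does not depend on $Z_2$. Integrating the union bound from \eqref{eq:tail} with $v=2+o(1)$, we obtain
\[
 \E\max_{j\text{ active}}|\xi(x_j)|\le(1+o(1))\sqrt{\frac{2\cdot2\cdot\frac14\log\tau}{\tau}}=(1+o(1))\eps_\tau .
\]
This proves the upper bound.

\subsubsection*{The lower bound}

Fix $\beta\in(0,1)$, and choose $\gamma>0$ and $\rho$ with $(\frac12+\gamma)^2\beta^2<\rho<\frac14$. Put
\[
 \alpha=\beta\eps_\tau,\qquad J=\lfloor\tau^\rho\rfloor,\qquad \eta=\tau^{-1/4},\qquad \lambda=1-\eta .
\]
Then $\alpha J^2\to0$ and $\eta J\to0$.

\emph{Step 1: the alternatives.} Identify measures on the integers with generating functions in $z$. For $\theta\in\{-1,1\}^J$, define $F_\theta=1-(1-\lambda z)B_\theta$, where
\[
 B_\theta=1+3\alpha\sum_{k=1}^{4J+3}(4J+4-k)z^k-\frac\alpha2(1-z)(1-\lambda z)\sum_{i=1}^J\theta_iz^{4i}.
\]
Without the last sum, $F_\theta$ would have mass $1-o(1)$ at $1$, mass $3\alpha(1-o(1))$ at each of $2,\dots,4J+4$, and no other mass. The last sum adds the terms $\frac\alpha2\theta_iz^{4i}(1-z)(1-\lambda z)^2$. These have disjoint supports, total mass zero, and coefficients at most $3\alpha/2$ in absolute value. So the $F_\theta$ are non-negative, with a common mass at most $\lambda$. Complete them to laws $G_\theta$ as in Lemma~\ref{lem:mask}.

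The first two coefficients of $(1-z)(1-\lambda z)^2$ sum to $-2\lambda$. Thus $G_\theta(4i+1)+\lambda\alpha\theta_i$ does not depend on $\theta$, and any estimate with error less than $\lambda\alpha$ determines $\theta$. We show that, for uniformly random $\theta$, every rule fails to recover $\theta$ with probability tending to one. This gives $R_1\ge(1-o(1))\beta\eps_\tau$, and the theorem follows on letting $\beta\uparrow1$.

\emph{Step 2: reduction to Poisson counts.} By Lemma~\ref{lem:mask} we need only consider clean records. Since $q=o(\eta)$, formula \eqref{eq:pik} bounds the expected number of clean records with $K\ge3$ by
\[
 \sigma\sum_{k\ge1}(r^{-k}-1)\lambda^k=O(\sigma q/\eta^2)=o(1).
\]
The clean durations with $K=2$ form a Poisson process with mean $\sigma\sum_{k\ge1}w_kF_\theta^k$. Replacing every $w_k$ by one adds mass at most $\sigma b\sum_kk\lambda^k\le\sigma b/\eta^2=o(1)$. Up to $o(1)$ in total variation, we therefore observe independent counts
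\[
 Y_k\sim\mathrm{Poisson}(\sigma v_k),\quad k\ge1,\qquad\text{where}\quad
 \sum_{k\ge0}v_kz^k=\frac1{(1-\lambda z)B_\theta}.
\]

\emph{Step 3: changing one sign.} The norm $\sum_k|f_k|\lambda^{-k}$ on power series is submultiplicative. In this norm $B_\theta-1=O(\alpha J^2)$, and so $1/B_\theta-1=o(1)$. Hence $v_k=(1+o(1))\lambda^k$, uniformly in $k$ and $\theta$.

If $\theta'$ differs from $\theta$ only in coordinate $i$, then
\[
 \sum_k(v_k'-v_k)z^k=\frac{F_{\theta'}-F_\theta}{(1-F_\theta)(1-F_{\theta'})}
 =-\frac{\theta_i\alpha z^{4i}(1-z)}{B_\theta B_{\theta'}} .
\]
The relative changes $u_k=v_k'/v_k-1$ therefore satisfy, uniformly in $i$ and $\theta$,
\[
 u_{4i}=-\theta_i\alpha(1+o(1)),\qquad u_{4i+1}=\theta_i\alpha(1+o(1)),\qquad
 \sum_{k\ne4i,4i+1}|u_k|=o(\alpha).
\]

Let $\zeta_k=Y_k-\sigma v_k$. With probability tending to one, $\sup_k|\zeta_k|=O(\tau\alpha)$. For $k\le\tau$ this follows from Bernstein's inequality, and the remaining counts have total mean $o(1)$. On this event the log-likelihood ratio of $\theta'$ to $\theta$ is, simultaneously for all $i$,
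\begin{equation}\label{eq:llr}
 \sum_k\zeta_k\log(1+u_k)+\sigma\sum_kv_k\{\log(1+u_k)-u_k\}
 =\theta_i\alpha(\zeta_{4i+1}-\zeta_{4i})-(1+o(1))\tau\alpha^2 .
\end{equation}

\emph{Step 4: failure of recovery.} Let $\mathcal E_i$ be the event that both $\theta_i\zeta_{4i+1}$ and $-\theta_i\zeta_{4i}$ exceed $(\frac12+\gamma)\tau\alpha$. Given $\theta$, these events are independent. The two counts have means $(1+o(1))\tau$, and the deviations are of order $\sqrt{\log\tau}$ standard deviations. Cram\'er's moderate deviation theorem gives
\[
 \Pr(\mathcal E_i)=\exp\{-(1+o(1))(\tfrac12+\gamma)^2\tau\alpha^2\}=\tau^{-(1/2+\gamma)^2\beta^2+o(1)} .
\]
By the choice of $\rho$, some $\mathcal E_i$ occurs with probability tending to one. Then \eqref{eq:llr} is positive, so the true $\theta$ does not maximise the likelihood. Under the uniform prior, maximum likelihood has the largest probability of recovering $\theta$. Hence every rule fails with probability tending to one. \qed

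\subsection{Proof of Proposition~\ref{prop:light}}\label{proof:light}

Let $\lambda=4\eps\le1/2$. Apply Lemma~\ref{lem:mask} to the two measures which put mass $\lambda$ at $1$ and at $2$ respectively. The completed laws are at distance $\lambda$. The probability that a flow yields a clean record is
\[
 P=\sum_{k=1}^{m-1}(m-k)\,q^2r^{m-1-k}\lambda^k .
\]
Le Cam's bound gives $R_1\ge\frac\lambda2(1-nP)$, so $n^*\ge1/(2P)$. We have $P=\lambda^{m-1}$ when $q=1$, and $P\le m^22^{1-m}$ when $q\ge1/2$. This proves the first two claims.

For the last claim, let a gap equal $1+S/J$, where $S$ is the sum of $J\ge3$ bits. Under the first hypothesis the bits are independent and fair. Under the second their law has density $1+\frac12(-1)^S$ with respect to the first. The two gap laws are at distance $2^{-J-1}\max_j\binom{J-1}{j}\ge c/\sqrt J$.

With $k=m-1$, a record reveals only the sum of $kJ$ bits. Its likelihood ratio is the conditional expectation of $\prod_{i=1}^k\{1+\frac12(-1)^{S_i}\}$ given this sum. Expanding the product gives $\binom kt$ parity functions of $tJ$ bits, each with coefficient $2^{-t}$. By symmetry, conditioning replaces each of them by the mean of all $\binom{kJ}{tJ}$ parity functions of that size. Distinct parity functions are orthonormal, and $\binom{kJ}{tJ}\ge\binom kt^J$. So one record has
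\[
 \chi^2=\sum_{t=1}^k4^{-t}\binom kt^2\Big/\binom{kJ}{tJ}\le k^{2-J}+4^{-k}.
\]
The Kullback--Leibler divergence of the data is at most $n\chi^2$. Choose $J\asymp\eps^{-2}$ so that the distance is at least $8\eps$, and apply Le Cam's bound. \qed

\subsection{Proof of Theorem~\ref{thm:design}}\label{proof:design}

The risk $R_1$ is non-increasing in $n$, because records can be deleted at random. Suppose first that $mq\le\eps^{-1/2}$. Fix $\gamma\in(0,1)$, and choose $n$ so that $\tau=2(1\pm\gamma)\eps^{-2}\log(1/\eps)$. Since $m\eps^4\to\infty$, we have $(b+q)\tau^{3/2}\to0$. Theorem~\ref{thm:exact} then gives $R_1\sim\eps/\sqrt{1\pm\gamma}$ along any such sequence. As $mq^2\to0$, it follows that, uniformly over these $q$,
\[
 n^*(\eps,q)\sim\frac{2\log(1/\eps)}{\pi\eps^2}\sim\frac{2\,\mathrm e^{mq}}{(mq)^2}\cdot\frac{m\log(1/\eps)}{\eps^2}.
\]
The function $2\mathrm e^x/x^2$ has its unique minimum $\mathrm e^2/2$ at $x=2$, and it tends to infinity at both ends of $(0,\infty)$.

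If $\eps^{-1/2}/m<q\le1/2$, then $R_1\ge R_{1/2}$ and Theorem~\ref{thm:bulk} give $n^*\ge c/(\pi\eps^2)$. Here $m\pi\le(mq)^2\mathrm e^{1-mq}=o(1/\log(1/\eps))$. If $q>1/2$, Proposition~\ref{prop:light} gives $n^*\ge2^{m-2}/m^2$. In both ranges $n^*$ is uniformly of larger order than $m\eps^{-2}\log(1/\eps)$, which completes the proof. \qed

\end{document}
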